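\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{Off the Polynomial Staircase:\\ A Disproof of the Canonical Learning Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

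\begin{document}
\maketitle

\begin{abstract}
This work studies the order in which a wide two-layer network learns a single-index model when its second layer is trained faster than its first. Berthier, Montanari and Zhou conjectured that the Hermite coefficients of the link function are learned one at a time, on explicit time scales. This has been proved for the constant and linear coefficients. We show that it fails at the quadratic one. For every nondegenerate activation and link function, all coefficients of degree at least two start to move together. This holds for Gaussian initialization, and for a class of bounded initial laws that is dense among the symmetric ones. For an open set of link functions, which contains the well-specified model, the loss falls through the next predicted plateau without stopping. For these link functions we also find a basis in which learning is incremental. Its third element is the whole nonlinear part of the activation, and its first three elements are the limits of the leading eigenvectors of the conjugate kernel at the end of the drop.
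\end{abstract}

\section{Introduction}
The loss of a neural network often decreases in steps, with long plateaus between short drops. But what does the network learn at each step? A natural guess is that it learns polynomials of increasing degree. \citet{bmz} made this guess precise for a wide two-layer network trained on a single-index model, with the second layer moving $1/\eps$ times faster than the first. In their scenario, the \emph{canonical learning order}, the Hermite coefficient of degree $l\ge2$ is learned on its own at a time of order $\eps^{1/(2l)}$. They supported the scenario with matched asymptotic expansions and simulations. The exceptions they identified all involve a vanishing Hermite coefficient.

Recently, \citet{gm} proved the predictions for degrees zero and one. For degree two, they approximated a truncated system for as long as the rescaled weights stay bounded. The loss does not yet move in that regime, so the first nonlinear step has remained open.

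In this work, we follow the full dynamics into that step and show that the conjecture is false. Our results can be read through the \emph{basis function decomposition} of \citet{mgf}. They project a training trajectory onto an orthonormal function basis, and observe that the coefficients decouple when their gradients are orthogonal. This property depends on the basis. Their experiments indicate that, for a neural network, a good basis comes from the conjugate kernel \emph{after} training. We take this choice of basis from them in Theorem~\ref{thm:kernel}. The Hermite basis, which suits the network early in training, does not continue to do so. A vanishing fraction of the neurons becomes strongly correlated with the hidden direction, and these neurons move all the nonlinear Hermite coefficients at once.

\paragraph{Motivating example:} Let the activation and the link function both be $\sin z+\cos z$. This function is bounded, and its Hermite coefficients $\pm(e\,k!)^{-1/2}$ are all nonzero. The canonical order predicts infinitely many nonlinear steps, at times of order $\eps^{1/4},\eps^{1/6},\eps^{1/8},\dots$. With Gaussian second-layer weights, we prove that there is only one. At the time
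\[
(1+o(1))\,\frac{2e\log(1+\sqrt2)}{\sqrt3}\,\frac{\eps^{1/4}}{\sqrt{\log(1/\eps)}},
\]
the loss falls from that of the best affine predictor to $o(1)$.

\subsection{Main Contributions}
\begin{itemize}
\item[-] {\bf Failure of the canonical order:} For every nondegenerate activation and link function, the Hermite coefficients of degree at least two leave zero simultaneously (Theorem~\ref{thm:main}), and the canonical order fails at level two (Corollary~\ref{cor:false}). The initial law may be Gaussian, a symmetric Beta law, or an arbitrarily small perturbation of the uniform law.
\item[-] {\bf The trajectory through the drop:} For a class of targets that contains all those whose Hermite coefficients have the same signs as the activation's, the model moves along an explicit ray in function space (Theorem~\ref{thm:ray}). For an open set of targets, the plateau that should follow the quadratic step does not occur.
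\item[-] {\bf A basis in which learning is incremental:} The direction of this ray is the third eigenvector of the conjugate kernel at the end of the drop (Theorem~\ref{thm:kernel}).
\end{itemize}

\section{General Framework: Hermite Basis Decomposition}\label{sec:framework}
The input $\bm x\in\mathbb R^d$ is standard Gaussian, and the label is $\varphi(\langle\bm w_\star,\bm x\rangle)$ for a unit vector $\bm w_\star$. The network is an average of neurons $a\,\sigma(\langle\bm w,\bm x\rangle)$ with $\|\bm w\|=1$. Let $H_k$ be the orthonormal Hermite polynomials. We identify $\sigma=\sum_k\sigma_kH_k$ and $\varphi=\sum_k\varphi_kH_k$ with their coefficient sequences in $\ell^2$, and write $\varphi_{\le1}$, $\sigma_{\ge2}$ and so on for truncations.

In the limit of infinite dimension and width, a neuron is described by $a$ and $s=\langle\bm w,\bm w_\star\rangle$. The basis coefficients of the network and its loss are
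\[
\beta_k=\sigma_k\E[as^k],\qquad \cL=\tfrac12\|\beta-\varphi\|^2,
\]
where $\E$ averages over neurons. Gradient flow takes the form \citep{bmz,gm}
\begin{equation}\label{GF}
\eps\dot a=Q(s),\qquad \dot s=a(1-s^2)Q'(s),\qquad Q(s)=\sum_{k\ge0}q_ks^k,\quad q_k=\sigma_k(\varphi_k-\beta_k).\tag{GF}
\end{equation}
Initially $s=0$ and $a=\varsigma\xi$, where $\varsigma>0$ is fixed and $\xi$ is a symmetric random variable of variance one. The limit is derived by \citet{bmz} for bounded $\xi$, under boundedness and smoothness conditions on $\sigma$ and $\varphi$. We take \eqref{GF} as the model in general. Our results hold for every solution with $\beta$ continuous in $\ell^2$, and all limits are taken as $\eps\to0$.

Put $\cL_l=\frac12\sum_{k\ge l}\varphi_k^2$. If the canonical order holds up to level two \citep[Definition~1]{bmz}, then there is a constant $c_2>0$ such that, whenever $\eps^{1/3}\ll w\ll\eps^{1/4}$,
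\begin{equation}\label{CLO}
\cL(c_2\eps^{1/4}-w)\to\cL_2,\qquad \cL(c_2\eps^{1/4}+w)\to\cL_3,\qquad \cL(\eps^{1/5})\to\cL_3.\tag{canonical order}
\end{equation}

\begin{assumption}[Nondegeneracy]\label{as:1}
We have $\varphi\in\ell^2$, $\sum_kk^2\sigma_k^2<\infty$, and $\sigma_0\sigma_1\sigma_2\varphi_1\varphi_2\ne0$.
\end{assumption}
The substitutions $(\varphi,a)\mapsto(-\varphi,-a)$ and $(\varphi_k,s)\mapsto((-1)^k\varphi_k,-s)$ preserve \eqref{GF} and the initial law. We therefore assume that $\sigma_1\varphi_1$ and $\sigma_2\varphi_2$ are positive, and set
\[
\kappa=\sqrt{\varphi_1/\sigma_1},\qquad v=\sigma_2\varphi_2,\qquad V(s)=\sum_{k\ge2}\sigma_k\varphi_ks^k,\qquad U(s)=\sum_{k\ge2}\sigma_k^2s^k.
\]

\begin{definition}[Soft edge]\label{def:soft}
The variable $\xi$ has a \textbf{$(p,L)$-soft edge at $M$} if $|\xi|<M$ almost surely and
\begin{itemize}
\item $\E\big[(1+|\xi|)^p(1-|\xi|/M)^{-p}\big]\le L$;
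\item $\Pb(\xi\ge(1-r)M)=r^{\nu+o(1)}$ as $r\downarrow0$, for some finite $\nu$.
\end{itemize}
\end{definition}

\begin{assumption}[Initialization]\label{as:2}
Either $\xi$ is Gaussian, or it has a $(p,L)$-soft edge at $M$, with $p>2$ and $M$ at least a sufficiently large constant $M_0(\sigma,\varphi,p,L)$.
\end{assumption}

\begin{example}[Beta laws]\label{ex:beta}
Let $W$ have density proportional to $(1-w^2)^{n-1}$ on $[-1,1]$, and let $\xi=\sqrt{2n+1}\,W$. This is a standardized coordinate of a random unit vector in $\mathbb R^{2n+1}$. Both $\E\xi^{18}$ and $\E(1-W^2)^{-18}$ stay bounded as $n\to\infty$. By Cauchy--Schwarz, $\xi$ has a $(9,L)$-soft edge at $\sqrt{2n+1}$ for large $n$, with $\nu=n$ and $L$ independent of $n$. Hence Assumption~\ref{as:2} holds for every sufficiently large fixed $n$.
\end{example}

\begin{example}[Perturbations of any bounded law]\label{ex:dense}
Let $P$ be a nondegenerate symmetric law on $[-1,1]$. Let $P_K$ be the law of $KW$ with $n=10$ and $K\ge2$, and draw $a(0)$ from $(1-\theta)P+\theta P_K$. As $\theta\downarrow0$, the expectation in Definition~\ref{def:soft} with $p=9$ has a limit that is bounded independently of $K$. Hence Assumption~\ref{as:2} holds for one large $K$ and all sufficiently small $\theta>0$.
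\end{example}

Differentiating along \eqref{GF} gives the dynamics of the coefficients:
\[
\dot\beta=G(\varphi-\beta),\qquad G_{jk}=\eps^{-1}\mathsf C_{jk}+jk\,\sigma_j\sigma_k\E[a^2(1-s^2)s^{j+k-2}],\qquad \mathsf C_{jk}=\sigma_j\sigma_k\E[s^{j+k}].
\]
Here $G$ is the Gram matrix of the coefficient gradients, and $\mathsf C$ is the conjugate kernel compressed to functions of $\langle\bm w_\star,\bm x\rangle$. The \emph{gradient independence} condition of \citet{mgf} asks that $G$ be diagonal.

The intuition behind our results is as follows. Put $h=\eps^{1/4}$. After the linear step, a typical neuron has $|a|\asymp1/h$ and $|s|\asymp h$, so $G_{kk}\asymp h^{2k-4}$. This grading is what separates the degrees. Now let a fraction $\mu$ of the neurons reach $s\approx1$. They add the rank-one matrix $\mu h^{-4}\sigma\sigma^\top$ to $G$. If $h^4\ll\mu\ll h^2$, this term is negligible in degrees zero and one, and dominant in all the others. The gradients of the nonlinear coefficients are then nearly parallel, so these coefficients must move together.

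\begin{theorem}[Simultaneous onset]\label{thm:main}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold. There are constants $s_0,\eta,C>0$, times $t_0\ll T<T'=(1+o(1))T$, and a continuous function $m(t)\ge0$ with $m(T')=\eta$, such that the following hold uniformly in $t$ and $k$.
\begin{itemize}
\item On $[t_0,T]$, we have $m=o(1)$ and $\|\beta-\varphi_{\le1}\|=o(1)$.
\item On $[T,T']$, for every $k\ge2$,
\[
s_0^k\,m-o(1)\le\E[as^k]\le m+o(1),\qquad \cL_2-Cm-o(1)\le\cL\le\cL_2-m/C+o(1).
\]
\item If $\xi$ is Gaussian or $p>8$, then $m$ has Lipschitz constant $o(\eps^{-1/3})$.
\end{itemize}
For a soft edge, $T\asymp\eps^{1/4}$. For Gaussian $\xi$,
\[
T=(1+o(1))\,\frac{\log(1+\sqrt2)}{\sqrt3\,\kappa v}\,\frac{\eps^{1/4}}{\sqrt{\log(1/\eps)}}.
\]
\end{theorem}
The function $m$ is the total second-layer weight of a fixed set of neurons of probability $o(\eps^{1/2})$. As soon as $\beta_2$ is of order one, so is every $\beta_k$ with $k\geq 3$ and $\sigma_k\ne0$.

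\paragraph{How restrictive are the assumptions of Theorem~\ref{thm:main}?}
Assumption~\ref{as:1} allows every Hermite coefficient to be nonzero. The laws in Examples~\ref{ex:beta} and~\ref{ex:dense} are bounded and do not depend on $\eps$, so they lie within the setting of the conjecture. By Example~\ref{ex:dense}, they come arbitrarily close in total variation to every nondegenerate bounded symmetric law. We do not determine what happens for a law with a hard edge, such as the exactly uniform law. The infinite width also matters, since the neurons responsible for the drop are too rare to appear in a small network.

\section{Applications}
We first compare Theorem~\ref{thm:main} with the conjecture for an arbitrary target. We then follow the trajectory further when the target is aligned with the activation, and relate it to the conjugate kernel.

\subsection{Arbitrary Targets}
\begin{corollary}\label{cor:false}
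Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and that $\xi$ is Gaussian or $p>8$. Then the canonical learning order does not hold up to level two.
\end{corollary}
Thus, for every nondegenerate pair $(\sigma,\varphi)$, the laws of Examples~\ref{ex:beta} and~\ref{ex:dense} are counterexamples. The conjecture is stated in terms of the loss alone, and the corollary contradicts the predicted duration of the drop. The next result shows that changing the time scales cannot repair it.

\subsection{Aligned Targets}
We call the target \emph{aligned} if
\[
m_\star:=\min\Big\{\kappa^2,\ \inf_{0<s\le1}\frac{V'(s)}{U'(s)}\Big\}>0.
\]
This holds whenever $\sigma_k\varphi_k\ge0$ for all $k\ge3$, because then $V'(s)\ge2vs$, while $U'(s)\le U'(1)s$. In particular, it holds under the sign condition of \citet{gm}.

\begin{theorem}[Motion along a ray]\label{thm:ray}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<m_1<m_\star$. There is a time $T''=(1+o(1))T$ with $m(T'')=m_1$ such that, uniformly on $[t_0,T'']$,
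\begin{equation}\label{eq:ray}
\|\beta(t)-\varphi_{\le1}-m(t)\,\sigma_{\ge2}\|=o(1),
\end{equation}
and $m$ is nondecreasing up to an error $o(1)$. Consequently, for every fixed $\theta>0$,
\[
\limsup_{\eps\to0}\cL((1+\theta)T)\le\tfrac12\|\varphi_{\ge2}-m_\star\sigma_{\ge2}\|^2.
\]
\end{theorem}
If $\|\varphi_{\ge2}-m_\star\sigma_{\ge2}\|<\|\varphi_{\ge3}\|$, a single drop takes the loss from $\cL_2$ to strictly below $\cL_3$. The predicted plateau at $\cL_3$, which should last until time $\Theta(\eps^{1/6})$, is then absent. For $\varphi=\sigma$ we have $m_\star=1$, and the loss drops to $o(1)$. Since $U'(s)\ge2\sigma_2^2s$, the number $m_\star$ is continuous in $\varphi\in\ell^2$. Hence, if $\sigma_{\ge3}\ne0$, the plateau is absent for every target in a neighborhood of $\sigma$.

\subsection{The Conjugate Kernel After the Drop}
Let $\phi_0=H_0$, $\phi_1=H_1$ and $\phi_2=\sigma_{\ge2}/\|\sigma_{\ge2}\|$, and complete these to an orthonormal basis. In this basis, \eqref{eq:ray} says that a single coefficient moves during the drop, and that it moves almost monotonically. The basis can be read from the trained network.

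\begin{theorem}\label{thm:kernel}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and $m_\star>0$. There is a time $\widehat T=(1+o(1))T$ with $m(\widehat T)\to m_\star$ such that \eqref{eq:ray} holds on $[t_0,\widehat T]$, and the three leading unit eigenvectors of $\mathsf C(\widehat T)$ converge, up to sign, to $\phi_0,\phi_1,\phi_2$.
\end{theorem}
For $\varphi=\sigma$, the loss at time $\widehat T$ is $o(1)$, so $\mathsf C(\widehat T)$ is a conjugate kernel after training. In this model, Theorem~\ref{thm:kernel} thus confirms the choice of basis that \citet{mgf} made empirically.

\appendix
\section{Related Work}
\paragraph{The canonical learning order.} The flow \eqref{GF} is a reduction of the mean-field dynamics of \citet{mmn} and \citet{cb}. The closest work to ours is \citet{gm}. They show that the constant and linear coefficients keep acting on the neurons as constraints after they have been learned. They also observe in simulations that a small fraction of the neurons grows while the others rearrange. We use their rescaling by $\eps^{1/4}$, and the purely quadratic system behind Lemma~\ref{lem:neuron} appears in their paper. Lemma~\ref{lem:linear} is a coarse version of their result on the linear step. We prove it because we need a derivative estimate and Gaussian tails. Our contribution is the analysis after the rescaled weights become unbounded.

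\paragraph{Incremental learning.} \citet{abm}, \citet{bbp} and \citet{zxdf} study the sequential recovery of several hidden directions. Here there is one direction, and the question concerns the link function. The principle that the best-initialized neurons win a superlinear race is familiar from tensor decomposition and related networks \citep{lmz,grwz}. In our setting, the race takes place while the other neurons enforce two stiff constraints.

\paragraph{Conjugate kernel.} The kernel after training was studied by \citet{long}. Using its eigenvectors to decompose the trajectory is the proposal of \citet{mgf}.

\section{Proofs for General Framework}
Unless stated otherwise, constants $c,C>0$ depend only on $\sigma,\varphi,p,L$. Terms $o(1)$ may depend on all fixed parameters, and are uniform in time and over the neurons considered. We label a neuron by $\xi$, and define its trajectory by \eqref{GF} for every real $\xi$. We always take $\eps$ small enough.

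\subsection{Scales and Rescaled Dynamics}
Let $h=\eps^{1/4}$ and $\ell=\log(1/h)$. In the Gaussian case, set $p=9$ and define $M$ by $\Pb(|\xi|>M)=h^3$, so that $M\sim\sqrt{6\ell}$. Fix $\alpha\in(2,3)$ and $\gamma\in(0,1)$, depending only on $p$, with
\[
\alpha<\frac{3\gamma^4p}{p+1},\qquad \bar p:=\min\{p\gamma,4\}>2,\qquad \alpha>\frac83\ \text{ if }p>8.
\]
Let $r=h^{3\gamma/(\nu+1)}$ for a soft edge and $r=\ell^{-1/2}$ in the Gaussian case. Put $D=r^\gamma/M$. We divide the neurons into the \emph{bulk}, the \emph{active} set and the \emph{far} set:
\[
\cB=[-M,(1-r^{\gamma^3})M],\qquad \cA=((1-r^{\gamma^3})M,M],\qquad \cF=\{|\xi|>M\}.
\]
Let $\cP=[(1-r)M,M]\subset\cA$. We write $\E_\cB$, or a bar, for the conditional mean on $\cB$, and define
\[
m=\E[|a|;\cB^c],\qquad B(\xi)=(1+|\xi|)\big(1-\max\{\xi,0\}/M\big)^{-1/\gamma},\qquad B_\infty=\sup_\cB B.
\]

\begin{lemma}[Scales]\label{lem:scales}
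We have $\Pb(\cB^c)\le h^\alpha$, $D\,\Pb(\cP)/h^3\to\infty$ and $\E_\cB B^{\bar p}\le C$. Moreover, $hM/r$, $hB_\infty$ and $DB_\infty$ tend to zero.
\end{lemma}
The proof is deferred to Appendix~\ref{app:aux}. We now rescale by
\[
t=hu,\qquad x=ha,\qquad y=h^{-1}\arcsin s,\qquad z=(x,y),\qquad z_\pm=y\pm x,
\]
and use the subscripts $\pm$ in the same way for other planar vectors. With $\lambda_0=q_0/h^2$, $\lambda_1=q_1/h$ and $g(y)=h^{-2}Q(\sin hy)-\lambda_0-\lambda_1y$, the flow becomes
\begin{equation}\label{eq:z}
\partial_uz=(\lambda_0+\lambda_1y,\ \lambda_1x)+N(z),\qquad N(z)=(g(y),\,xg'(y)).
\end{equation}
Since $\dot\cL=-\E[Q(s)\dot a+aQ'(s)\dot s]$, we have the energy identity
\begin{equation}\label{eq:energy}
\partial_u\cL=-h\,\E|\partial_uz|^2.
\end{equation}
In particular $\|\beta-\varphi\|\le\|\varphi\|$, and Cauchy--Schwarz gives $\|Q\|_{C^1[-1,1]}\le C$. Thus $|s|<1$ at all times. As the coefficients of $Q$ are bounded, Taylor's formula gives
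\begin{equation}\label{eq:g}
\Big|\frac{d^j}{dy^j}\big(g(y)-q_2y^2\big)\Big|\le Ch|y|^{3-j}\qquad(j=0,1,2,\ \ h|y|\le1).
\end{equation}
Also $\partial_ua=h^{-3}Q(s)$, so
\begin{equation}\label{eq:lip}
m(0)=o(1),\qquad |m(u)-m(u')|\le Ch^{\alpha-3}|u-u'|.
\end{equation}
For the same reason, $\E[|a|;\cF]\le o(1)+Cu$ in the Gaussian case. So in both cases $\E[|a|;\cF]=o(1)$ when $u=O(1/M)$.

Suppose that $h|y|\le1$ on $\cB$. From $|\E a|=|\beta_0/\sigma_0|\le C$ and $|\lambda_1|\le C/h$, we obtain
\begin{equation}\label{eq:means}
|\bar x|\le C(1+m)h,\qquad |\partial_u\bar y|\le C\big(1+m+\E_\cB|z|^2\big).
\end{equation}
Moreover, on $\cB$,
\begin{equation}\label{eq:cubic}
|as-xy|+|a|s^2\le2h|z|^3.
\end{equation}
Note that $h\E_\cB B^3\le ChB_\infty=o(1)$. Therefore, whenever $u=O(1/M)$, $m=O(1)$ and $|z|=O(B)$ on $\cB$,
\begin{equation}\label{eq:split}
\begin{gathered}
\E[as]=\Gamma+\E[as;\cA]+o(1),\qquad \Gamma:=\Cov_\cB(x,y),\\
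\sup_{k\ge2}\big|\E[as^k]-\E[as^k;\cA]\big|=o(1),\qquad m=\E[|a|;\cA]+o(1).
\end{gathered}
\end{equation}

\subsection{The Linear Phase}
\begin{lemma}\label{lem:linear}
There is a time $u_0\le h\ell^3$ at which $\|\beta-\varphi_{\le1}\|=o(1)$ and, for $|\xi|\le M$,
\[
z=\kappa(\xi,\xi)+o(1)(1+|\xi|),\qquad \partial_\xi z=(\kappa,\kappa)+o(1).
\]
\end{lemma}
\begin{proof}
Let $u_0$ be the first time at which $u=h\ell^3$, or $\sup_{|\xi|\le M}|z|=\ell^2$, or $q_1=1/\ell$. On $[0,u_0]$, \eqref{eq:lip} and \eqref{eq:means} give $m=o(1)$ and $\bar z=o(1)$. The vector $\Delta=\partial_\xi z$ satisfies
\[
\partial_u\Delta_\pm=\pm\lambda_1\Delta_\pm+O(\ell^2)|\Delta|,\qquad \Delta_\pm(0)=\pm h\varsigma.
\]
Put $A=\frac12h\varsigma\exp\int_0^u\lambda_1$. Since $\lambda_1>0$ and $\ell^2u_0=o(1)$, Gr\"onwall's inequality applied to $\Delta/A$ gives $\Delta_+=2A(1+o(1))$ and $|\Delta_-|\le h\varsigma+o(A)$. Now integrate in $\xi$, and use $\bar z=o(1)$, $\E_\cB\xi=o(1)$, $\E_\cB\xi^2=1+o(1)$ and \eqref{eq:cubic}. This gives
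\[
z=A(\xi,\xi)+o(1+A)(1+|\xi|),\qquad \E[as]=A^2+o(1+A^2),\qquad \|\beta_{\ge2}\|=o(1).
\]
Because $q_1=\sigma_1^2(\kappa^2-\E[as])>0$, we have $A\le\kappa+o(1)$. Hence $|z|\le CM<\ell^2$. Also $A\ge\frac12h\varsigma e^{u/(h\ell)}$, which forces $u_0<h\ell^3$. So $q_1(u_0)=1/\ell$ and $A(u_0)\to\kappa$.

It remains to treat $q_0$. Since $\lambda_1\le C/h$, we have $u_0\ge h$, and thus $hu_0\gg\eps$. Finally, $\eps\dot q_0=-\sigma_0^2(q_0+O(\E|s|))$ and $\E|s|=o(1)$ on $[0,u_0]$. Therefore $q_0(u_0)=o(1)$.
\end{proof}

\subsection{Removing the Fast Coefficients}
The multipliers $\lambda_0,\lambda_1$ in \eqref{eq:z} can be large and can vary quickly. However, they act on all neurons through one affine map, which we factor out. For $u\ge u_0$, let $\Lambda=\int_{u_0}^u\lambda_1$, and let $R_\Lambda$ be the linear map that multiplies $z_\pm$ by $e^{\pm\Lambda}$. Let $\chi$ solve \eqref{eq:z} with $N$ deleted and $\chi(u_0)=0$. Define $\zeta$ by $z=R_\Lambda\zeta+\chi$. Then
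\begin{equation}\label{eq:gauge}
\partial_u\zeta=R_{-\Lambda}N(R_\Lambda\zeta+\chi),\qquad \chi=\bar z-R_\Lambda\bar\zeta,\qquad \Gamma=\tfrac14\big(e^{2\Lambda}\Var_\cB\zeta_+-e^{-2\Lambda}\Var_\cB\zeta_-\big).
\end{equation}
The last two identities let us bound $\chi$ and $\Lambda$ without estimating the multipliers.

Fix a small $\delta>0$, and let $M_0\ge1/\delta$. We say that the flow is \emph{calm} when
\begin{equation}\label{eq:calm}
|\Lambda|\le\delta,\qquad |q_2-v|\le\delta,\qquad |\chi|\le1.
\end{equation}
We say that the bulk is \emph{rigid} when
\begin{equation}\label{eq:rigid}
\big(\E_\cB|\zeta-\kappa(\xi,\xi)|^2\big)^{1/2}\le2\delta^2,\qquad |\bar z|\le2\delta^2.
\end{equation}
By \eqref{eq:gauge}, rigidity implies
\begin{equation}\label{eq:Gamma}
|\chi|\le5\delta^2e^{|\Lambda|},\qquad \Gamma=(\kappa^2+O(\delta^2))e^{2\Lambda}-\iota\,e^{-2\Lambda}\quad\text{with }0\le\iota\le C\delta^2.
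\end{equation}

While the flow is calm, each neuron approximately follows the field $vF_0$, where $F_0(X,Y)=(Y^2,2XY)$. This field conserves $Y^2-2X^2$. Hence the blow-up time of $F_0$ from a point of the positive quadrant is
\[
\Psi(X,Y)=\int_0^\infty\frac{dw}{Y^2+4Xw+2w^2},\qquad \Psi(1,1)=\frac{\log(1+\sqrt2)}{\sqrt2}.
\]
Set $Z=(X,Y)=\zeta/M$, $\omega=\xi/M$, $\tau=M(u-u_0)$ and $\tau_\star=\Psi(1,1)/(\kappa v)$. Let $\cK$ be the cone $\{Y>0,\ 1/2\le X/Y\le2\}$. On $\cK$ we have $\Psi\asymp1/|Z|$.

\begin{lemma}[One neuron]\label{lem:neuron}
If $\delta$ is small enough, the following hold for as long as the flow has been calm since $u_0$. The constants do not depend on $\delta$.
\begin{itemize}
\item[(a)] For $\omega\in[-1,1/2]$ and $\tau\le\frac32\tau_\star$, we have $|\zeta|\le C(1+|\xi|)$.
\item[(b)] For $\omega\in[1/2,1]$, until $|\zeta|$ reaches $\delta/h$, we have $Z\in\cK$, $\min\{x,y\}\ge|\zeta|/3$, and
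\[
\partial_\tau\Psi(Z)=-v+O(\delta),\qquad c\,\Psi(Z)^{1-\gamma}\le-\partial_\omega\Psi(Z)\le C\,\Psi(Z)^{\gamma-1}.
\]
If in addition $\tau\ge\tau_\star/2$, then $\zeta_-\ge0$.
\end{itemize}
\end{lemma}
The proof is deferred to Appendix~\ref{app:aux}.

\subsection{The Plateau}
Let $u_1$ be the first time after $u_0$ at which the neuron $\xi=M$ has $\Psi(Z)=r$.

\begin{proposition}\label{prop:plateau}
Let $\delta$ be small, and let $M_0$ be large in terms of $\delta$. Then $M(u_1-u_0)=\tau_\star+O(\delta)$. On $[u_0,u_1]$, the flow is calm, $m=o(1)$, $\|\beta-\varphi_{\le1}\|=o(1)$, $|\zeta|\le CB$ on $\cB$, and \eqref{eq:rigid} holds with $\delta^2$ in place of $2\delta^2$. At time $u_1$,
\[
h|\zeta|=o(1)\ \text{ and }\ \zeta_-\ge0\ \text{ on }\cA,\qquad \Psi(Z)\le Cr^\gamma\ \text{ on }\cP.
\]
\end{proposition}
\begin{proof}
We work up to the first time at which $u=u_1$, or $\tau=\frac32\tau_\star$, or equality holds somewhere in \eqref{eq:calm}.

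By Lemma~\ref{lem:neuron}(b), as long as no neuron with $\omega\in[1/2,1]$ has reached $|\zeta|=\delta/h$, the function $\Psi(Z)$ decreases in $\omega$. It is therefore at least $r$, and $|\zeta|\le CM/r=o(1/h)$. So none of these neurons reaches $\delta/h$. Integrating $-\partial_\omega\Psi^\gamma\ge c$ gives $\Psi\ge c(1-\omega)^{1/\gamma}$. Together with Lemma~\ref{lem:neuron}(a), this shows that $|\zeta|\le CB$ on $\cB$.

On $\cA$ we have $|a|\le Ch^{-2}$, so $m\le Ch^{\alpha-2}+o(1)=o(1)$. By \eqref{eq:split}, $\|\beta_{\ge2}\|=o(1)$. Since $\cL\le\cL(u_0)=\cL_2+o(1)$, it follows that $\|\beta-\varphi_{\le1}\|=o(1)$. In particular, $q_2=v+o(1)$ and $\Gamma=\kappa^2+o(1)$.

On $\cB$ we have $|\partial_u\zeta|\le CB^2$, and hence
\[
|\zeta-\zeta(u_0)|^2\le C\min\{B,B^2/M\}^2\le CM^{2-\bar p}B^{\bar p}.
\]
Also $|\bar z|\le o(1)+C/M$ by \eqref{eq:means}. By Lemmas~\ref{lem:scales} and~\ref{lem:linear}, \eqref{eq:rigid} holds with $\delta^2$ once $M_0$ is large. Then \eqref{eq:Gamma} gives $|\Lambda|+|\chi|=O(\delta^2)$. So all inequalities in \eqref{eq:calm} remain strict.

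For $\omega=1$, the value $\Psi(Z)$ starts at $v\tau_\star+o(1)$ and decreases at rate $v+O(\delta)$. Thus $u_1$ is reached at $\tau=\tau_\star+O(\delta)\in(\frac12\tau_\star,\frac32\tau_\star)$. In particular, $\zeta_-\ge0$ on $\cA$ at that time. Finally, integrating $-\partial_\omega\Psi^{2-\gamma}\le C$ over $[1-r,1]$ gives $\Psi\le Cr^{1/(2-\gamma)}\le Cr^\gamma$ on $\cP$.
\end{proof}

The drop takes place in a window of length $O(D)$ after $u_1$. In this window, the bulk moves essentially only through the affine map.

\begin{lemma}[Frozen bulk]\label{lem:frozen}
Fix $K\ge1$. Suppose that $m\le K$ and $|\Lambda|\le K$ on $[u_1,u]$, where $u\le u_1+KD$. Then, on this interval, the bulk is rigid, $|z|\le C_KB$ on $\cB$, and \eqref{eq:split} holds.
\end{lemma}
\begin{proof}
As long as $|\chi|\le e^K$ and $|\zeta-\zeta(u_1)|\le B$ on $\cB$, we have $|z|\le C_KB=o(1/h)$ and $|\partial_u\zeta|\le C_KB^2$ there. Hence $|\zeta-\zeta(u_1)|\le C_KDB_\infty B=o(1)B$. By \eqref{eq:means}, $\bar z$ changes by $o(1)$. So the bulk is rigid, and \eqref{eq:Gamma} gives $|\chi|<e^K$. Both provisional bounds therefore persist.
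\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\delta$ and $M_0$ as above. The function $V$ is analytic on $(-1,1)$, with $V(s)=vs^2+O(s^3)$. We can thus choose $s_0\in(0,\delta/10)$ such that $V(s_0)>0$, $V'(s_0)>0$, and $V(s_0)$ is not a critical value of $V$ on $(0,1)$. Let $s_1$ be the first point of $(s_0,1)$ where $V=V(s_0)$, or $s_1=1$ if there is none. Then $V\ge V(s_0)$ on $[s_0,s_1]$, and $V'(s_1)<0$ if $s_1<1$.

Let $\eta$ be small in terms of these choices, and let $C_1$ be the constant specified in Step~3. Let $u_2$ be the first time after $u_1$ at which $m=\eta$, or $u=u_1+(C_1+1)D$, or equality holds somewhere in \eqref{eq:calm}. Lemma~\ref{lem:frozen} applies on $[u_1,u_2]$.

\paragraph{Step 1: The flow stays calm.} By \eqref{eq:split}, $\|\beta_{\ge2}\|\le C\eta$. Since $\cL\le\cL_2+o(1)$, we get $\|\beta-\varphi_{\le1}\|\le C\sqrt\eta$. Hence
\[
\|Q-V\|_{C^1[-1,1]}+|q_2-v|+|\Gamma-\kappa^2|\le C\sqrt\eta.
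\]
By \eqref{eq:Gamma}, $|\Lambda|+|\chi|\le C(\sqrt\eta+\delta^2)$, so \eqref{eq:calm} remains strict. For small $\eta$, we also have $Q\ge V(s_0)/2$ on $[s_0,s_1]$, $Q'(s_0)>0$, and $Q'(s_1)<0$ if $s_1<1$.

\paragraph{Step 2: Escape.} Say that a neuron in $\cA$ has \emph{escaped} once $s$ has reached $s_0$. By Lemma~\ref{lem:neuron}(b), $|\zeta|=\delta/h$ would imply $hy\ge\delta/3$, so a neuron must escape before reaching that level. Up to and including the time of escape, it therefore has $0<a\le Ch^{-2}$. Afterwards, by Step~1, it stays in $[s_0,s_1]$ and satisfies
\begin{equation}\label{eq:grow}
\tfrac12V(s_0)h^{-3}\le\partial_ua\le Ch^{-3}.
\end{equation}
The neurons of $\cA$ that have not escaped carry weight $O(h^{\alpha-2})=o(1)$. Thus \eqref{eq:split} gives $s_0^km-o(1)\le\E[as^k]\le m+o(1)$.

The lower bound on the loss follows from $\cL\ge\cL_2-\|\varphi\|\|\beta_{\ge2}\|$. For the upper bound, \eqref{eq:energy} gives
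\[
-\partial_u\cL\ge\E[Q(s)\,\partial_ua]\ge\tfrac12V(s_0)\,\E[\partial_ua;\ \text{escaped}].
\]
Integrating from $u_1$ yields $\cL\le\cL_2-\frac12V(s_0)m+o(1)$.

\paragraph{Step 3: The value $\eta$ is reached.} On $\cP$, the value $\Psi(Z)$ is at most $Cr^\gamma$ at time $u_1$. Until escape, it decreases in $u$ at rate at least $Mv/2$. So all of $\cP$ escapes within time $C_1D$, for a suitable $C_1$, unless $u_2$ comes first. If $u_2=u_1+(C_1+1)D$, then \eqref{eq:grow} gives $m(u_2)\ge\frac12V(s_0)D\,\Pb(\cP)/h^3\to\infty$, a contradiction. Hence $m(u_2)=\eta$. For later use, the upper bound in \eqref{eq:grow} then shows that
\begin{equation}\label{eq:mass}
\Pb(\text{escaped by time }u_2)\ge c\eta h^3/D.
\end{equation}

\paragraph{Step 4: Time scales.} Put $t_0=hu_0$, $T=hu_1$ and $T'=hu_2$. Then $T\asymp h/M\gg t_0$ and $T'/T=1+O(r^\gamma)$. The claims on $[t_0,T]$ are in Proposition~\ref{prop:plateau}. By \eqref{eq:lip}, the Lipschitz constant of $m$ in $t$ is $O(h^{\alpha-4})$, which is $o(\eps^{-1/3})$ when $\alpha>8/3$.

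In the Gaussian case $M\to\infty$, so Proposition~\ref{prop:plateau} applies with every small fixed $\delta$. As $u_1$ does not depend on $\delta$, we obtain $Mu_1\to\tau_\star$. Substituting $M^2\sim\frac32\log(1/\eps)$ gives the formula for $T$.\hfill$\square$

\section{Proofs for Applications}
\subsection{Proof of Corollary~\ref{cor:false}}
With $C$ as in Theorem~\ref{thm:main}, fix $\eta_1\in(0,\eta]$ such that $C\eta_1<\cL_2-\cL_3$. Consider the first times after $T$ at which $m=\eta_1/2$ and $m=\eta_1$. At both times, the loss lies in a fixed compact subset of $(\cL_3,\cL_2)$. By the Lipschitz bound, the distance between them is much larger than $\eps^{1/3}$. Choose $w$ smaller than a third of this distance, with $\eps^{1/3}\ll w\ll\eps^{1/4}$. Since the loss is nonincreasing, \eqref{CLO} would place both times within $w$ of $c_2\eps^{1/4}$. This is impossible.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ray}}
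Put $k_0=(m_\star-m_1)\sigma_2^2$ and $\mathcal R=\|\beta-\varphi_{\le1}-m\sigma_{\ge2}\|$. Then $\|Q-(V-mU)\|_{C^1[-1,1]}\le C\mathcal R$. If $m\le m_1$, we have $(V-mU)'(s)\ge2k_0s$ on $[0,1]$, and so $q_2\ge k_0-C\mathcal R$. Using \eqref{eq:g}, choose first $\theta_0\in(0,s_0]$ and then $\eta_2,k_1>0$ such that $m\le m_1$ and $\mathcal R\le\eta_2$ imply
\begin{gather}
g(y)\ge\tfrac12k_0y^2,\qquad yg'(y)-g(y)\ge\tfrac12k_0y^2,\qquad |g'(y)|\le C|y|\qquad\text{for }h|y|\le\theta_0,\label{eq:R1}\\
Q\ge k_1\ \text{ and }\ Q'\ge k_1\ \text{ on }[\sin\theta_0,1],\qquad Q'(-\sin\theta_0)<0.\label{eq:R2}
\end{gather}
Fix a large $K>m_1$. Let $u_3$ be the first time after $u_1$ at which $m=m_1$, or $\mathcal R=\eta_2$, or $|\Lambda|=K$, or $u=u_1+KD$. We work on $[u_1,u_3]$, where Lemma~\ref{lem:frozen} applies, and show that only the first alternative can occur. Constants may now depend on all the choices above, including $K$, except where noted.

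\paragraph{Step 1: The multipliers are small on average.} By rigidity, $|\bar y|\le1$ and $\Var_\cB z_+=e^{2\Lambda}\Var_\cB\zeta_+\ge c$. Hence
\[
\E_\cB|(\lambda_0+\lambda_1y,\lambda_1x)|^2\ge(\lambda_0+\lambda_1\bar y)^2+\tfrac12\lambda_1^2\Var_\cB z_+\ge c(\lambda_0^2+\lambda_1^2).
\]
Also $\E_\cB|N(z)|^2\le C\E_\cB B^4\le CB_\infty^2$. By \eqref{eq:z}, \eqref{eq:energy} and Lemma~\ref{lem:scales},
\[
\int_{u_1}^{u_3}(\lambda_0^2+\lambda_1^2)\,du\le C/h+CDB_\infty^2\le C/h.
\]
Since $q_0=h^2\lambda_0$ and $q_1=h\lambda_1$, this gives
\begin{equation}\label{eq:avg}
\int_{u_1}^{u_3}(|q_0|+q_1^2)\,du\le Ch.
\end{equation}

\paragraph{Step 2: Active neurons before trapping.} Call a neuron in $\cA$ \emph{trapped} if $a\ge0$ and $hy\ge\theta_0$. No neuron is trapped at time $u_1$, and by \eqref{eq:R2} a trapped neuron stays trapped. We claim that, before trapping,
\[
\zeta_->-1\qquad\text{and}\qquad hy>-\theta_0.
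\]
Both hold at $u_1$, where $\zeta_-\ge0$. Consider the interval up to their first failure. Whenever $\zeta_-\in[-1,0]$, we have $|y-x|=|e^{-\Lambda}\zeta_-+\chi_-|\le C$. Then $hy<\theta_0$, since otherwise $x>0$ and the neuron would be trapped. At such times, \eqref{eq:gauge} and \eqref{eq:R1} give
\[
\partial_u\zeta_-=e^\Lambda\big(xg'(y)-g(y)\big)\ge e^\Lambda\big(\tfrac12k_0y^2-C|y|\big)\ge-C.
\]
Thus $\zeta_-\ge-CD>-1$, and consequently $x\le y+C$. If $hy=-\theta_0$, then $a<0$, and \eqref{eq:R2} gives $\dot s>0$. This level therefore cannot be reached from above, which proves the claim.

Since $x\le y+C$ and $h|y|\le\pi/2$, we have $a\le Ch^{-2}$ up to the time of trapping. By \eqref{eq:R1}, \eqref{eq:R2} and completing the square,
\[
h^3\partial_ua=Q(s)\ge cs^2-|q_0|-Cq_1^2\qquad\text{for }s\ge-\sin\theta_0.
\]
Integrate this, using $a(u_1)>0$ and \eqref{eq:avg}. Up to the time of trapping, we obtain
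\begin{equation}\label{eq:before}
|a|\le Ch^{-2},\qquad \int s^2\,du\le Ch.
\end{equation}

\paragraph{Step 3: Active neurons after trapping.} Put $b=h^2a$, so that $0\le b\le C$ at the time of trapping. Afterwards,
\[
\partial_ub=Q(s)/h\in[k_1/h,\,C/h],\qquad \partial_u\artanh s=bQ'(s)/h\ge cb\,\partial_ub.
\]
Hence $1-s\le Ce^{-cb^2}$. Over the trapped period, it follows that
\begin{equation}\label{eq:after}
a(1-s)\le Ch^{-2},\qquad \int(1-s)\,du\le Ch.
\end{equation}
By \eqref{eq:before} and \eqref{eq:after}, every active neuron satisfies $\big||a|-as^k\big|\le Ckh^{-2}$ for $k\ge1$. Recall that $\Pb(\cA)=o(h^2)$ and $\sum_k k^2\sigma_k^2<\infty$. Therefore \eqref{eq:split} yields
\begin{equation}\label{eq:high}
\|\beta_{\ge2}-m\sigma_{\ge2}\|=o(1),\qquad \E[as]=\Gamma+m+o(1).
\end{equation}
Moreover, $m=\E[a;\text{trapped}]+o(1)$, and the expectation on the right is nondecreasing.

\paragraph{Step 4: Excluding the other alternatives.} Let $w=h^{2-\alpha/2}$ and $u\in[u_1,u_3]$. There is a time $u'\in[u-w,u]\cap[u_1,u_3]$ at which $|q_0|+q_1^2=o(1)$. Indeed, take $u'=u_1$ if $u-u_1\le w$, and otherwise use \eqref{eq:avg} and $h/w\to0$. By \eqref{eq:lip}, $|m(u)-m(u')|\le Ch^{\alpha/2-1}=o(1)$. Hence $\beta_{\ge2}(u)-\beta_{\ge2}(u')=o(1)$ by \eqref{eq:high}. Now $\cL(u)\le\cL(u')$ forces $q_0(u),q_1(u)=o(1)$. This proves that $\mathcal R=o(1)$.

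It follows from \eqref{eq:high} that $\Gamma=\kappa^2-m+o(1)$, which lies in $[\frac12(\kappa^2-m_1),2\kappa^2]$. By \eqref{eq:Gamma}, $|\Lambda|\le K_1$ for a constant $K_1$ that does not depend on $K$.

Finally, suppose that $u_3>u_2$. The neurons counted in \eqref{eq:mass} are trapped at time $u_2$, so
\[
m_1\ge m(u_3)\ge c\eta k_1(u_3-u_2)/D,
\]
where $c$ does not depend on $K$. In either case, $u_3\le u_1+K_2D$ with $K_2$ independent of $K$.

Taking $K>\max\{K_1,K_2\}$ leaves only $m(u_3)=m_1$. Set $T''=hu_3$. On $[t_0,T]$, \eqref{eq:ray} follows from Theorem~\ref{thm:main}. The bound on the loss follows from its monotonicity, on letting $m_1\uparrow m_\star$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:kernel}}
Fix $0<m_0<m_1<m_\star$. Let $I$ be the interval, in the variable $u$, between the first times after $u_1$ at which $m=m_0$ and $m=m_1$. We will find a time in $I$ at which the eigenvectors converge. The theorem then follows by a diagonal argument, letting $m_0$ and $m_1$ tend to $m_\star$ slowly. Norms of functions of $s$ are taken in $L^2(\Pb)$.

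\paragraph{Step 1: Choice of the time.} Up to $o(1)$, the growth of $m$ comes from neurons that are already trapped. These have $\partial_ua\le Ch^{-3}$ and $s\ge\sin\theta_0$. Hence
\[
\int_I\E[s^4]\,du\ge c\int_I\Pb(\text{trapped})\,du\ge ch^3.
\]
On the other hand, treating $\cB$, $\cA$ and $\cF$ in turn, and using \eqref{eq:before} and \eqref{eq:after} on $\cA$,
\[
\int_I\E[s^4(1-s)^2]\,du\le Ch^4B_\infty^2D+Ch^{1+\alpha}+Ch^3D=o(h^3).
\]
We fix a time in $I$ at which $\|s^2(1-s)\|=o(\|s^2\|)$.

\paragraph{Step 2: Three separated scales.} Let $\rho_j=\|s^j\|$. Since $\Cov_\cB(x,y)=\Gamma\ge c$ and $\E_\cB|z|^2\le C$, we have $\Var_\cB y\ge c$. Also $\|s/h-y\mathbf 1_\cB\|=o(1)$. Thus $\rho_1\asymp h$ and $\Var s\ge c\rho_1^2$. Moreover, $\rho_2^2\le Ch^4B_\infty^2+h^\alpha=o(h^2)$. So $\rho_0\gg\rho_1\gg\rho_2$.

By Step~1, all but $o(1)$ of the $L^2$ mass of $s^2/\rho_2$ lies on $\{s\ge1/2\}\subset\cB^c$. On this set, $1$ and $s/\rho_1$ have $L^2$ mass $o(1)$. The Gram matrix of $1$, $s/\rho_1$ and $s^2/\rho_2$ is therefore bounded below.

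\paragraph{Step 3: Eigenvectors.} We have $\mathsf C=\mathsf T^*\mathsf T$, where $\mathsf T:\ell^2\to L^2(\Pb)$ is given by $\mathsf Tf=\sum_k\sigma_kf_ks^k$. Since $|s^k-s^2|\le ks^2(1-s)$ for $k\ge2$, every unit vector $f$ satisfies
\[
\big\|\mathsf Tf-\sigma_0f_0-\sigma_1f_1s-\langle f,\sigma_{\ge2}\rangle s^2\big\|\le C\|s^2(1-s)\|=o(\rho_2).
\]
By Step~2,
\[
c\sum_{j=0}^2\rho_j|\langle f,\phi_j\rangle|-o(\rho_2)\le\|\mathsf Tf\|\le C\sum_{j=0}^2\rho_j|\langle f,\phi_j\rangle|+o(\rho_2).
\]
Fix $j\in\{0,1,2\}$. The upper bound and the min--max principle show that the $(j+2)$-th singular value of $\mathsf T$ is $o(\rho_j)$. By the lower bound, every unit vector orthogonal to the first $j+1$ eigenvectors of $\mathsf C$ then has inner product $o(1)$ with $\phi_0,\dots,\phi_j$. So these vectors lie within $o(1)$ of the span of the first $j+1$ eigenvectors. Applying this for $j=0,1,2$ in turn completes the proof.\hfill$\square$

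\section{Auxiliary Lemmas}\label{app:aux}
\subsection{Proof of Lemma~\ref{lem:scales}}
In both cases, $hM/r\to0$ by the definition of $r$. Also $B_\infty\le2Mr^{-\gamma^2}$. Hence $hB_\infty\to0$ and $DB_\infty\le2r^{\gamma-\gamma^2}\to0$.

For a soft edge, Markov's inequality gives $\nu\ge p$. Thus $\Pb(\cB^c)=h^{3\gamma^4\nu/(\nu+1)+o(1)}\le h^\alpha$. Next, $D\,\Pb(\cP)\ge r^{\nu+1+o(1)}=h^{3\gamma+o(1)}\gg h^3$. Finally, $\E B^{\bar p}\le\E B^{p\gamma}\le L$.

In the Gaussian case, $\Pb(\cB^c)=h^{3-o(1)}$ because $r\to0$. Let $\rho$ be the Gaussian density, so that $\rho(M)\ge Mh^3/2$. Then
\[
\Pb(\cP)\ge\tfrac12rM\rho\big((1-r/2)M\big)\ge\tfrac12rM\rho(M)e^{rM^2/4}\ge h^3e^{\sqrt\ell},
\]
while $D\ge c/\ell$. Lastly, $B\le C(1+|\xi|)$ for $\xi\le M/2$. On the rest of $\cB$, which has probability at most $h^{1/2}$, we have $B\le C\ell$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:neuron}}
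By \eqref{eq:gauge}, $\partial_\tau Z=F(\tau,Z)$ with $F=M^{-2}R_{-\Lambda}N(MR_\Lambda Z+\chi)$. If $|\zeta|\le\delta/h$, then $h|y|\le3\delta$. So \eqref{eq:g}, \eqref{eq:calm} and $M\ge1/\delta$ give
\begin{equation}\label{eq:F}
|F-vF_0|\le C\delta(1+|Z|)^2,\qquad |\nabla F-v\nabla F_0|\le C\delta(1+|Z|).
\end{equation}
By Lemma~\ref{lem:linear}, at $\tau=0$ we have $Z=\kappa(\omega,\omega)+o(1)$ and $\partial_\omega Z=(\kappa,\kappa)+o(1)$.

\paragraph{Part (a).} Consider the solution of $\partial_\tau Z=vF_0(Z)$ starting at $\kappa(\omega,\omega)$. For $0<\omega\le1/2$, it blows up at time $\tau_\star/\omega\ge2\tau_\star$. For $\omega<0$, conservation of $2X^2-Y^2>0$ keeps $X$ negative, so $\partial_\tau|Z|^2=6vXY^2\le0$. These solutions are therefore uniformly bounded on $[0,\frac32\tau_\star]$. By \eqref{eq:F} and Gr\"onwall's inequality, the true solutions satisfy $|Z|\le C$ when $\delta$ is small. Hence $|\partial_u\zeta|\le C(1+|\zeta|)^2\le CM(1+|\zeta|)$. A second application of Gr\"onwall's inequality, over a time $O(1/M)$, proves (a).

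\paragraph{Part (b).} As long as $Z\in\cK$ and $|Z|\ge\kappa/2$, both coordinates increase by \eqref{eq:F}. The ratio $\varrho=X/Y$ satisfies
\[
\partial_\tau\varrho=Y\big(v(1-2\varrho^2)+O(\delta)\big).
\]
This is positive at $\varrho=1/2$, and at most $-c$ for $\varrho\in[0.9,2]$. Since $\varrho$ starts at $1+o(1)$, the point $Z$ stays in $\cK$, and $\varrho\le1$ for $\tau\ge\tau_\star/2$. Each coordinate of $\zeta$ is at least $|\zeta|/\sqrt5$. Moreover $|\zeta|\ge\kappa/(2\delta)$, so $|z-\zeta|\le2\delta|\zeta|+1\le C\delta|\zeta|$. Thus $\min\{x,y\}\ge|\zeta|/3$.

On the open quadrant, $\Psi$ is smooth and homogeneous of degree $-1$. Both of its partial derivatives are negative, and $\nabla\Psi\cdot F_0=-1$. Therefore
\begin{equation}\label{eq:Psi}
\partial_\tau\Psi(Z)=-v+\nabla\Psi\cdot(F-vF_0)=-v+O(\delta).
\end{equation}
The off-diagonal entries of $\nabla F$ are $2vY+O(\delta|Z|)>0$, so $\partial_\omega Z$ stays in the positive quadrant. It follows that $J:=-\partial_\omega\Psi(Z)\asymp|\partial_\omega Z|/|Z|^2$. Differentiating the first equality of \eqref{eq:Psi} in $\omega$, and using \eqref{eq:F}, gives
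\[
|\partial_\tau J|\le C\delta|\partial_\omega Z|/|Z|\le C\delta J/\Psi.
\]
For small $\delta$, this and \eqref{eq:Psi} imply $|\partial_\tau\log J|\le-(1-\gamma)\,\partial_\tau\log\Psi$. At $\tau=0$, both $J$ and $\Psi$ are bounded above and below by positive constants. Integrating gives $c\Psi^{1-\gamma}\le J\le C\Psi^{\gamma-1}$.\hfill$\square$

\end{document}
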